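# Weak Communication Suffices: Uniform Value and Model Selection in Average Reward Games with Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

In average reward reinforcement learning, weak communication ensures that there is a single optimal gain and that a learner can attain it. When the state is hidden and the other player is strategic, a long-run value may not exist, and may not be computable when it does. We prove that weak communication removes both obstacles once the players observe payoffs. Every finite, weakly communicating, zero-sum stochastic game with observed payoffs has a uniform value, whatever private signals the players receive. This value is computable and does not depend on the initial state or information. It differs from the $T$-round value by $O(\log D/\log T)$, where $D$ plays the role of the diameter, and this rate is optimal in $D$ and $T$. The proof uses a randomized restart rule. The rule turns a guarantee for the logarithmic average of payoffs, valid only after a correct guess of the hidden state, into an unconditional guarantee for the ordinary average.

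We then give one model selection algorithm that attains the value in every such game, without knowing the states, the dynamics, or the opponent's actions and signals. Two copies of it form a uniform equilibrium. When the opponent is fully informed, the regret is $O(T^{1-\alpha})$, and we show that $\alpha$ must tend to zero with the size of the game. Finally, two-player general-sum games have uniform approximate equilibria under the same assumptions.

## 1 Introduction

Regret bounds for average reward reinforcement learning usually assume that the learner knows the state space and sees the state. Masoumian and Wright (2024) weaken the first assumption. Their algorithm MRBEAR selects among several candidate state spaces, and they use it to maximize utility against an opponent who recalls an unknown number of rounds. Two restrictions remain. The opponent must follow a fixed rule, and some candidate must recover the true state from the observed history. They leave Markov games and self-play open.

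Dropping both restrictions leads to stochastic games with signals, also called partially observable Markov games. Here the first difficulty is not statistical. Even if both players know the game, there may be no long-run payoff that both can guarantee (Aumann and Maschler, 1995). The $T$-round values may fail to converge (Ziliotto, 2016), contrary to a conjecture of Mertens (1987). Approximating the long-run value is undecidable even with one player (Madani et al., 2003). It is therefore unclear what a learner should compete with.

**Main Question.** Is weak communication still enough when the state is hidden and the opponent is strategic? We show that it is, provided that the players observe payoffs, as they do in reinforcement learning. We make no other assumption on what they see. Neither player needs to see the other's actions or to be better informed, and beliefs about the state need not forget the past.

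Weak communication lets a player reach a favorable state with small probability. It does not tell the player whether this has happened, and it does not erase what the opponent knows. One would like to guess the state and test the guess. But a strategy that is good in expectation can lose for a long time, and the opponent can make a wrong guess look right until the test ends.

Our solution has two ingredients. The player optimizes an average in which round $t$ has weight $1/(t+1)$. It also abandons each attempt at a random time, with a hazard rate that falls as the last payoff rises. The expected profit of an attempt is then at least an *exponential* of the weighted payoff, minus a constant. Wrong guesses cost a bounded amount, and right guesses pay for them.

**Application.** Once the value is known to exist, model selection over all finite games attains it without prior knowledge. This gives an algorithm that is in equilibrium with itself in every weakly communicating zero-sum game with observed payoffs. The same theorem supplies the punishments needed for equilibria in general-sum games. Our rates are much slower than the $\sqrt T$ rate available against finite-recall opponents, and we prove that the larger class forces slow rates.

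Section 2 defines the setting and Section 3 gives the algorithms. Section 4 proves the main theorem. Section 5 treats self-play, general-sum games and lower bounds, and Section 6 concludes. The remaining proofs are in Appendix A.

### 1.1 Related Work

**Average Reward.** With observed states and actions, the uniform value exists in irreducible games (Gillette, 1957) and in all finite games (Mertens and Neyman, 1981). Our form of weak communication is the dominion condition of Akian, Gaubert and Hochart (2015, 2020), who study observed states.

With hidden states, existence is known for POMDPs (Rosenberg et al., 2002) and for games controlled by a better informed player (Renault, 2012; Gensbittel et al., 2014). It is also known for certain uncontrolled Markov chain games (Gensbittel and Renault, 2015). The closest results are those of Chatterjee, Lurie, Saona and Ziliotto (2025, 2026). They prove existence and computability when both players have the same information and beliefs satisfy an ergodicity or Doeblin condition. Asadi et al. (2026) prove computability for revealing POMDPs. Private signals are harder in part because the space of information structures is not compact in the relevant metric (Gensbittel et al., 2022). Our proof does not use beliefs. We know of no earlier existence theorem for arbitrary private signals under weak communication.

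**Model Selection.** Trying optimistic hypotheses and discarding those that underperform is standard (Ryabko and Hutter, 2008; Maillard et al., 2011; Masoumian and Wright, 2024), and our Algorithm 2 follows this pattern. Such tests need some hypothesis whose guarantee holds wherever it is started. Our main work is to prove that one exists.

Several ideas in that proof have precedents. Restart times with a $1/t$ tail appear in Luby et al. (1993). Stopping or discount rates that depend on past payoffs appear in Blackwell and Ferguson (1968) and Mertens and Neyman (1981). The product estimate in Lemma 4.3 is the one used for the Prod algorithm (Cesa-Bianchi et al., 2007). Bertrand et al. (2017) use guesses of hidden information to win with positive probability.

**Learning in Markov Games.** Baños (1968) and Megiddo (1980) showed that a player who sees only payoffs can attain the value of an unknown matrix game. Theorem 4.1(b) extends this to games with hidden, controlled states. Wei et al. (2017) give average reward regret bounds for games with observed states. For hidden states without a strategic opponent, Even-Dar et al. (2005) learn in connected POMDPs. Xiong et al. (2022) and Russo et al. (2025) prove regret bounds under positivity and observability assumptions. With both hidden states and an arbitrary opponent, Liu et al. (2022) prove hardness in the episodic setting. Arora (2026) studies policy regret against restricted opponents.

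## 2 Notation and Problem Setting

A game $\Gamma$ has a set $\mathcal X$ of $n$ states. The learner has actions $\mathcal A$ and signals $\mathcal O$, and the opponent has actions $\mathcal B$ and signals $\mathcal O'$. All these sets are finite. In round $t$ the players choose $A_t$ and $B_t$ simultaneously, and
$$(X_{t+1},O_t,O'_t)\sim P(\cdot\mid X_t,A_t,B_t).$$
A player's *record* consists of its own past actions and signals. A strategy maps records to distributions over actions. By Kuhn's theorem, this includes strategies that use and remember private coin flips. We write $\sigma$ for strategies of the learner and $\tau$ for those of the opponent.

**Assumption 2.1 (Observed payoffs).** There are maps $U:\mathcal O\to[0,1]$ and $U':\mathcal O'\to[0,1]$ such that $R_t=U(O_t)$ and $R'_t=U'(O'_t)$ have the same conditional mean given $(X_t,A_t,B_t)$.

The learner's payoff is $R_t$ and the opponent's is $1-R'_t$. The usual case is $R_t=R'_t$, but the two observations may have different noise.

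A *dominion* of a player is a nonempty set $Q\subseteq\mathcal X$ with the following property. At each $x\in Q$, that player has an action that keeps the next state in $Q$ with probability one, whatever the other player does.

**Assumption 2.2 (Weak communication).** Every dominion of the learner meets every dominion of the opponent.

This condition concerns only which state transitions are possible. It holds for irreducible games, and whenever one player can reach every state with positive probability against any opposition. If the opponent has a single action, it is the usual definition of a weakly communicating MDP.

### 2.1 Gain, Value, and Recovery Number

Define
$$\underline v_T=\max_\sigma\min_{x,\tau}\ \mathbb E_x^{\sigma,\tau}\Big[\frac1T\sum_{t=1}^TR_t\Big],\qquad \overline v_T=\min_\tau\max_{x,\sigma}\ \mathbb E_x^{\sigma,\tau}\Big[\frac1T\sum_{t=1}^TR_t\Big].$$
In $\underline v_T$ the opponent secretly chooses the initial state, and in $\overline v_T$ the learner does. For any initial distribution and any initial private information, the value of the $T$-round game lies between these numbers.

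We use the following fact throughout. Suppose a player starts a fresh strategy, and condition on the complete past, including the states and both records. The other player's continuation is then a strategy in the game started at the current state. So a guarantee that holds from every state against every strategy also holds conditionally on the past.

In particular, repeating a strategy that attains $\underline v_T$ guarantees $\underline v_T-o(1)$ in all longer games, and similarly for $\overline v_T$. If both sequences converge to $g$, each player can guarantee $g$ up to any $\varepsilon>0$ with one strategy in all sufficiently long games. Then $g$ is the *uniform value*, or gain, for every initial condition.

The following quantity replaces the diameter.

**Definition 2.3.** A *$D$-probe* of a player for $Y\subseteq\mathcal X$ is a strategy that plays at most $r$ rounds and then names a state in $Y$. From every initial state and against every opposing strategy, the named state must be the current state with probability at least $c$, where $cD\ge r+2$.

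The *recovery number* of $\Gamma$ is the least integer $D$ such that, for every $Y\subseteq\mathcal X$, either the learner has a $D$-probe for $Y$ or the opponent has one for $\mathcal X\setminus Y$.

A player need not find out whether its probe succeeded. There is no probe for the empty set, and always $D\ge2$.

**Lemma 2.4.** Let $k=\max(|\mathcal A|,|\mathcal B|)$, and let $p$ be the smallest positive probability of a state transition. Under Assumption 2.2, $D\le\lceil (n+1)n^2(k/p)^{n-1}\rceil$.

The proof is in Appendix A.1.

### 2.2 Average Reward Regret

Once the uniform value $g$ is known to exist, we measure the learner by
$$\mathsf{Reg}(T)=Tg-\sum_{t=1}^TR_t .$$
Our bounds hold against every strategy of the opponent, so its actual utility is irrelevant to them.

We call the opponent *informed* if $O'_t$ reveals $(A_t,O_t,X_{t+1})$. Making the opponent informed preserves both assumptions, although it can lower $g$.

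### 2.3 Model Selection Problem

The learner knows $\mathcal A$, $\mathcal O$ and $U$. It does not know $\mathcal X$, $\mathcal B$, $\mathcal O'$ or $P$. The *size* of the game is the number of entries of $P$,
$$d=n^2|\mathcal A||\mathcal B||\mathcal O||\mathcal O'| .$$
There is one model class for each $d$. The learner has no bound on $d$ or $D$, and does not know the horizon.

## 3 Algorithm

We first describe a strategy for a known game. Fix $L\ge1$ and put $H_L=\sum_{t=1}^L\frac1{t+1}$. The *harmonic game* from $x$ starts at the publicly known state $x$ and has payoff
$$\frac1{H_L}\sum_{t=1}^L\frac{R_t}{t+1}.$$
It is a finite zero-sum game with perfect recall. By the minimax theorem it has a value $h_L(x)$ and optimal strategies $\sigma_x$ and $\tau_x$.

Among the numbers $h_L(x)$, let $\theta$ be the largest for which the learner has a $D$-probe for $\{h_L\ge\theta\}$. The smallest of these numbers qualifies, since the opponent has no probe for the empty set. By maximality the learner has no $D$-probe for $\{h_L>\theta\}$. Hence
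$$\text{the opponent has a $D$-probe for }\{h_L\le\theta\}. \tag{1}$$
Set $\gamma=\theta-(\ln D)/H_L$. The following strategy is needed only when $\gamma\ge0$.

> **Algorithm 1: Harmonic Restarts (HARE).** Repeat the following attempt.
>
> 1. Run the probe for $\{h_L\ge\theta\}$, and let $x$ be the named state.
> 2. Start $\sigma_x$ with an empty record. For $t=1,\dots,L$, play its $t$-th round and observe the payoff $R_t$. Then end the attempt with probability
> $$\frac{1+\gamma-R_t}{t+2}.$$

For an unknown game we select among rounded models, in epochs of doubling length.

> **Algorithm 2: Selection among games.** For $N=2,4,8,\dots$, play an epoch of $N$ rounds as follows.
>
> 1. For each size $s$, let $L_s$ be the largest integer $L\ge1$ with $(sL^2+1)^s\le N^{1/4}$, if there is one.
> 2. List all games of size $s$ with the known $\mathcal A,\mathcal O,U$ whose kernel entries are multiples of $1/(sL_s^2)$. For each of these *candidates*, compute a strategy attaining its own $\underline v_{L_s}$. Its *claim* is $\underline v_{L_s}-1/L_s$.
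> 3. Take the candidates in decreasing order of claim. Repeat the current candidate's strategy in blocks of $L_s$ rounds.
> 4. After each block, let $q$ be the number of rounds spent on the current candidate. Discard it if its total payoff is below $q\cdot\text{claim}-\sqrt{qL_s\ln N}$.
>
> If no candidate remains, play arbitrarily until the epoch ends.

Algorithm 2 does not call HARE. We use HARE to prove that the block strategies in step 2 are nearly optimal.

## 4 Regret Analysis

**Theorem 4.1 (Main theorem).** Let $\Gamma$ satisfy Assumptions 2.1 and 2.2, with $n$ states, size $d$ and recovery number $D$. The following hold for all $T\ge2$, with an absolute constant $C$.

(a) The game has a uniform value $g$, independent of the initial state and information, and
$$\underline v_T\le g\le\overline v_T,\qquad \overline v_T-\underline v_T\le\frac{11\ln D}{\ln T}.$$

(b) From every initial state and against every opponent strategy, Algorithm 2 satisfies
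$$\mathbb E\,\mathsf{Reg}(T)\le C\,d\ln(dD)\,\frac{T}{\ln T}.$$
Moreover, its average payoff has lower limit at least $g$ almost surely.

(c) If the opponent is informed, the same algorithm satisfies
$$\mathbb E\,\mathsf{Reg}(T)\le C\,dD\,T^{1-1/(96d2^n)}.$$

Part (a) makes $g$ computable to any accuracy $\varepsilon$ when the data are rational. It suffices to solve the finite game defining $\underline v_T$ for some $T\ge D^{11/\varepsilon}$, using Lemma 2.4 to bound $D$. The bound in (a) depends on the states, actions and signals only through $D$.

**Cycles.** A *cycle* is a strategy of the learner together with a private rule that stops it after a bounded number $\nu\ge1$ of rounds. It *secures* $\gamma$ if
$$\mathbb E\sum_{t=1}^{\nu}(R_t-\gamma)\ge0$$
from every state and against every opponent strategy.

**Lemma 4.2.** If a cycle of length at most $K$ secures $\gamma$, then $\underline v_T\ge\gamma-K/T$ for all $T$.

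*Proof.* We may assume $\gamma\ge0$. Repeat the cycle with fresh randomness. Whether a given repetition begins by round $T$ is determined by the past, and its conditional expected excess over $\gamma$ is nonnegative. At most $T$ repetitions begin by round $T$, so their total expected excess is nonnegative. They extend past round $T$ by at most $K$ rounds, each with excess at most one. ∎

**The restart identity.** The next lemma explains both the weights and the hazard rate.

**Lemma 4.3.** Let $z_1,\dots,z_L\in[-1,1]$. Put $w_1=1$ and $w_{t+1}=w_t\big(1-\frac{1-z_t}{t+2}\big)$. Then
$$\sum_{t=1}^Lw_tz_t=2\prod_{t=1}^L\Big(1+\frac{z_t}{t+1}\Big)-2\ \ge\ \exp\Big(\sum_{t=1}^L\frac{z_t}{t+1}\Big)-2 .$$

*Proof.* Let $\Phi_t=(t+1)w_t$, so that $\Phi_1=2$. The recursion gives
$$\Phi_{t+1}=w_t(t+1+z_t)=\Phi_t+w_tz_t=\Phi_t\Big(1+\frac{z_t}{t+1}\Big).$$
Summing the additive form and multiplying out the last form gives the equality. For the inequality, use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, together with $\sum_{t\ge1}(t+1)^{-2}=\pi^2/6-1<\ln2$. ∎

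**Lemma 4.4.** If $\gamma\ge0$, an attempt of HARE is a cycle of length at most $D+L$ that secures $\gamma$.

*Proof.* Let the probe have parameters $r$ and $c$. It lasts at most $r\le D$ rounds and contributes at least $-r$ to the excess.

Condition on the complete past at the end of the probe. Consider the *full run*, in which the learner follows $\sigma_x$ for all $L$ rounds against the opponent's continuation. Put $z_t=R_t-\gamma$ along this run. The stopping coins are private, so we may generate the full run first and then decide where to cut it. The actual attempt is the part before the cut.

Given the full run, round $t$ is played with probability $w_t$. By Lemma 4.3, the expected excess of step 2 is at least $\mathbb E\,e^{Z}-2$, where
$$Z=\sum_{t=1}^L\frac{z_t}{t+1}.$$
If the named state is correct, optimality of $\sigma_x$ gives $\mathbb EZ\ge H_L(\theta-\gamma)=\ln D$. Jensen's inequality then gives $\mathbb E\,e^Z\ge D$. If the named state is wrong, we still have $\mathbb E\,e^Z\ge0$.

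The named state is correct with probability at least $c$. The expected excess of the attempt is therefore at least $cD-2-r\ge0$. ∎

**Existence of the value.** Lemmas 4.2 and 4.4 give
$$\underline v_T\ge\theta-\frac{\ln D}{H_L}-\frac{D+L}{T}. \tag{2}$$
This is also true when $\gamma<0$, since payoffs are nonnegative.

Now exchange the players. By Assumption 2.1, the opponent's payoff $1-R'_t$ has harmonic value $1-h_L(x)$. By (1), the opponent has a $D$-probe for the states where this value is at least $1-\theta$. The same two lemmas, together with $\mathbb ER'_t=\mathbb ER_t$, give
$$\overline v_T\le\theta+\frac{\ln D}{H_L}+\frac{D+L}{T}. \tag{3}$$

If $D>\sqrt T$, the bound on $\overline v_T-\underline v_T$ in (a) is trivial. Otherwise take $L=\lfloor2\sqrt T\rfloor$, so that $H_L\ge\ln\frac{L+2}{2}\ge\frac12\ln T$. Subtracting (2) from (3) gives
$$\overline v_T-\underline v_T\le\frac{4\ln D}{\ln T}+\frac6{\sqrt T}\le\frac{11\ln D}{\ln T}.$$
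The last step uses $\ln T\le(2/e)\sqrt T$ and $D\ge2$.

Finally, $\underline v_T\le\overline v_{T'}$ for all $T$ and $T'$. To see this, let the players repeat their respective optimal block strategies for $TT'$ rounds. Hence $g=\sup_T\underline v_T$ lies in every interval $[\underline v_T,\overline v_T]$, and both endpoints converge to it. This proves (a).

**Informed opponents.** When the opponent is informed, the convergence is polynomial. The proof, in Appendix A.2, finds sets of states that the learner can stay in for a long time without knowing the exact state.

**Lemma 4.5.** Under Assumptions 2.1 and 2.2, if the opponent is informed, then
$$g-\underline v_T\le33\,D^{1/3}\,T^{-2^{-n}/6}.$$

**Cost of model selection.** The next lemma holds for every game. Its proof is in Appendix A.3.

**Lemma 4.6.** Consider an epoch of Algorithm 2 with $N\ge(8d)^{8d}$. Then $L=L_d\ge N^{1/(16d)}$. Conditionally on the past, with probability at least $1-1/N$, for every $t\le N$ the first $t$ rounds of the epoch pay at least
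$$t\,(\underline v_L-2/L)-O(N^{3/4}).$$

By (a), the regret of any initial segment of such an epoch is $O(d\ln(D)\,N/\ln N)$ on this event. The failure event adds at most one in expectation. In a shorter epoch the regret is at most $N\le8d\ln(8d)\,N/\ln N$. Epochs begun by round $T$ have $N\le2T$, and summing over them gives the bound in (b). The failure probabilities are summable, so the almost sure statement follows from the Borel–Cantelli lemma.

For (c), put $\alpha=1/(96d2^n)$ and use Lemma 4.5 in place of (a). A long epoch has expected regret $O(D^{1/3}N^{1-\alpha})$, and a short one has regret at most $N\le8dN^{1-\alpha}$. Summing completes the proof of Theorem 4.1. ∎

## 5 Application to Repeated Games

The opponent of Masoumian and Wright (2024) follows a fixed rule based on the last $m$ rounds. In our model those rounds form the state, the rule is part of $P$, and the strategic second player has a single action. Assumption 2.2 becomes their weak communication assumption, and $g$ is the gain of the best response. In this special case their $\sqrt T$ rate is better than ours.

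Theorem 4.1 also covers opponents with hidden memory, and opponents who follow a rule in some respects and choose freely in others. The free choices may use unbounded memory and computation. Algorithm 2 is not given a description of the opponent. Its guarantee therefore applies to every finite description that fits the interaction and satisfies the two assumptions.

### 5.1 Self-Play

**Corollary 5.1.** Under Assumptions 2.1 and 2.2, let each player run Algorithm 2 with its own actions, signals and payoffs. The learner's average payoff converges to $g$ almost surely. For every $T\ge2$, the two algorithms form an $O(d\ln(dD)/\ln T)$-Nash equilibrium of the $T$-round average payoff game. This remains true if a deviating player knows the game and the initial state.

*Proof.* Apply Theorem 4.1(b) to both players. In expectation, the learner guarantees $g$ and the opponent guarantees $1-g$, each up to the stated error, against every opposing strategy. This gives the equilibrium claim. The differences $R_t-R'_t$ are bounded martingale differences, so their averages vanish almost surely. The two almost sure guarantees then give convergence. ∎

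A familiar commitment argument shows that this cannot extend to all general-sum games. Take a coordination game with payoffs $(1,\frac12)$ and $(\frac12,1)$ on the diagonal and zero elsewhere. Against an algorithm that learns to best respond to constant actions, either player can earn $1-o(1)$ by insisting on its preferred outcome. The payoffs sum to at most $\frac32$, so two such algorithms are never in equilibrium.

### 5.2 Equilibria of General-Sum Games

Equilibria nevertheless exist in general-sum games. Without restrictions, hidden states can prevent the existence of any limit equilibrium payoff (Renault and Ziliotto, 2020).

**Theorem 5.2.** Consider a weakly communicating two-player game with two payoff streams, one for each player. Suppose each stream is observed by both players in the sense of Assumption 2.1. For every $\varepsilon>0$ there is a strategy pair that is an $\varepsilon$-Nash equilibrium of the $T$-round average payoff game for all sufficiently large $T$ and all initial states. Its expected average payoffs are within $\varepsilon$ of a vector that depends on neither $T$ nor the initial state.

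The proof, in Appendix A.4, uses trigger strategies with punishments supplied by Theorem 4.1(a).

### 5.3 Lower Bounds

Neither assumption can be dropped from Theorem 4.1(a).

Suppose the players have disjoint dominions. Reveal the states, and pay one exactly in the learner's dominion. Then $\underline v_T=0$ and $\overline v_T=1$. Thus weak communication *characterizes* the state dynamics for which a constant uniform value exists under all signals and all observed payoffs.

For unobserved payoffs, let two states alternate, give no signals, and pay the learner for naming the current state. This game is weakly communicating, but $\underline v_T=\frac12$ and $\overline v_T=1$.

The rate in Theorem 4.1(a) is optimal up to a constant, even with public signals and a known game.

**Theorem 5.3.** For all integers $36\le D\le T$, there is a game satisfying both assumptions, with recovery number at most $D$, in which
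$$g-\underline v_T=\overline v_T-g\ge\frac{\ln D}{200\ln T}.$$

These games grow with $T$. The next result shows that the exponent in Theorem 4.1(c) must depend on the size of the game.

**Theorem 5.4.** Fix an integer $k\ge5$. For every learning algorithm and all large $T$, there is a game satisfying both assumptions, and an opponent strategy, for which
$$\mathbb E\,\mathsf{Reg}(T)=\Omega_k\big(T^{1-4/k}/\ln T\big).$$
The game has $4k$ states, size polynomial in $k$, recovery number at most $16k$, and an informed opponent.

The proofs are in Appendices A.5 and A.6.

## 6 Conclusion

Weak communication and observed payoffs give every finite zero-sum stochastic game a computable uniform value, regardless of its other signals. The worst-case rate of convergence is $\Theta(\log D/\log T)$. One algorithm attains the value in all these games and is in equilibrium with itself.

**Future Work.** We do not know whether a single fixed finite game can converge as slowly as $1/\log T$. For informed opponents, the best regret exponent lies between those of Theorems 4.1(c) and 5.4. We have made no attempt at computational efficiency. Equilibrium existence with three or more players also remains open here.

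## Appendix A. Missing Proofs

### A.1 Proof of Lemma 2.4

Fix $Y$. By Assumption 2.2, either $\mathcal X\setminus Y$ contains no dominion of the opponent, or $Y$ contains no dominion of the learner. The cases are symmetric, so assume the first. Then $Y\neq\emptyset$, because $\mathcal X$ is a dominion.

Put $Y_0=Y$ and
$$Y_{j+1}=Y_j\cup\{x:\text{for every }b\text{ there is }a\text{ with }P(Y_j\mid x,a,b)>0\}.$$
If this sequence stabilized before reaching $\mathcal X$, the complement of its limit would be a dominion of the opponent. Hence $Y_{n-1}=\mathcal X$.

A uniformly random action moves the state from $Y_{j+1}\setminus Y_j$ into $Y_j$ with probability at least $p/k$, whatever the opponent does. So uniform play visits $Y$ within $n-1$ rounds with probability at least $(p/k)^{n-1}$.

The probe plays uniformly for a number of rounds drawn privately and uniformly from $\{0,\dots,n-1\}$. It then names a uniformly random state of $Y$. It has $r=n-1$ and $c\ge(p/k)^{n-1}/n^2$. ∎

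### A.2 Proof of Lemma 4.5

Fix an integer $k\ge2$ and put
$$m=4k^2D,\qquad \rho=64k^3D,\qquad \lambda=k^{-2}\rho^{-2^n}.$$
We construct a cycle of length at most $\rho^{2^n}$ that secures $g-4/k$.

**Discounted guarantees.** Define
$$y_\sigma(x)=\inf_\tau\mathbb E_x^{\sigma,\tau}\sum_{t\ge1}(1-\lambda)^{t-1}R_t,\qquad W=\sup_{\sigma,x}y_\sigma(x),\qquad \kappa_\sigma(x)=W-y_\sigma(x)\ge0 .$$
Then $g\le\lambda W\le1$. The second inequality is clear. For the first, the minimax theorem for discounted games gives the opponent, from each state, a strategy holding the discounted payoff to $W$. After each round, let it privately restart this strategy from the current state with probability $\lambda$. Each run pays at most $W$ in expectation, and the expected number of runs begun by round $T$ is at most $1+\lambda T$. Letting $T\to\infty$ gives $g\le\lambda W$.

Now let the learner follow $\sigma$ from $x$. Let the opponent play arbitrarily until a stopping time $\nu\le1/(2\lambda)$ of its choice. Write $\sigma'$ for the continuation of $\sigma$ given the learner's record, and $X$ for the state at that time. The informed opponent knows both, and could switch to a best reply. Therefore
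$$y_\sigma(x)\le\mathbb E\Big[\sum_{t\le\nu}(1-\lambda)^{t-1}R_t+(1-\lambda)^\nu y_{\sigma'}(X)\Big].$$
Subtract the identity $W=\sum_{t\le\nu}(1-\lambda)^{t-1}\lambda W+(1-\lambda)^\nu W$ and use $(1-\lambda)^\nu\ge\frac12$. This gives
$$\tfrac12\,\mathbb E\,\kappa_{\sigma'}(X)\le\kappa_\sigma(x)+\mathbb E\sum_{t\le\nu}(1-\lambda)^{t-1}(R_t-\lambda W). \tag{4}$$

**Safe sets.** For nonempty $Q\subseteq\mathcal X$, let $\kappa(Q)=\inf_\sigma\max_{x\in Q}\kappa_\sigma(x)$. There are at most $2^n-1$ such numbers. So for some $\Delta\in\{1,\rho,\dots,\rho^{2^n-1}\}$, none of them lies in $[\Delta,\rho\Delta)$.

Call $Q$ *safe* if $\kappa(Q)<\Delta$. For each safe $Q$, fix $\sigma_Q$ with $\kappa_{\sigma_Q}<\Delta$ on $Q$. Let $Y$ be the set of states whose singletons are safe. It is nonempty by the definition of $W$.

The learner has a $D$-probe for $Y$. Otherwise the opponent has one for $\mathcal X\setminus Y$, with parameters $r$ and $c$. Run that probe against $\sigma_{\{x\}}$ from some $x\in Y$. With probability at least $c$ it ends outside $Y$, where $\kappa_{\sigma'}\ge\rho\Delta$. Then (4) gives $c\rho\Delta/2\le\Delta+r$. This implies $\rho\le2D$, a contradiction.

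**One block.** Put $\ell=k\Delta$, so that $\lambda\ell\le1/k$. Suppose the state is in a safe set $Q$ and the learner follows $\sigma_Q$ for $\ell$ rounds. The left side of (4) is nonnegative, and removing the discount changes the sum by at most $\lambda\ell^2$. Hence
$$\mathbb E\sum_{t\le\ell}(R_t-g)\ge-\Delta-\lambda\ell^2\ge-2\ell/k. \tag{5}$$

At the end of the block the learner knows the set $Q'=\{x:\kappa_{\sigma'}(x)<\rho\Delta\}$. By the choice of $\Delta$, this set is safe or empty. By (4) and Markov's inequality,
$$\mathbb P(X\notin Q')\le\frac{2(\Delta+\ell)}{\rho\Delta}\le\frac{4k}{\rho}=\frac1{4m}. \tag{6}$$

**The cycle.** Run the learner's probe for $Y$, with parameters $r$ and $c$, and let $Q$ be the named singleton. Play blocks as above, replacing $Q$ by $Q'$ after each. If $Q'$ is empty, use any safe set. Let $Z$ be the running sum of $R_t-g+3/k$ over these blocks. Stop after $m$ blocks, or at the end of the first block with $Z<-k\ell$. In all cases $Z\ge-2k\ell$ at the end.

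Suppose the probe succeeds. By (6), the probability that the state ever falls outside the updated set is at most $\frac14$. Until that happens, each block increment of $Z$ has conditional mean at least $\ell/k$ by (5), and lies in an interval of length $\ell$. By Hoeffding's lemma, $\exp(-8Z/(k\ell))$ is a supermartingale up to and including the first such block. So $Z$ falls below $-k\ell$ during that time with probability at most $e^{-8}$.

Thus all $m$ blocks are played with overall probability at least $c/2$. The expected excess of the cycle over $g-4/k$ is at least
$$-r-2k\ell+\frac c2\cdot\frac{m\ell}{k}=-r-2k\ell+2k\ell\,cD\ge0 .$$
Its length is at most $D+m\ell\le\rho\Delta\le\rho^{2^n}$.

By Lemma 4.2, $g-\underline v_T\le4/k+(64k^3D)^{2^n}/T$. Take $k=\lfloor T^{2^{-n}/6}/(4D^{1/3})\rfloor$. If $k<2$, the claimed bound is trivial. Otherwise the two terms are at most $32D^{1/3}T^{-2^{-n}/6}$ and $T^{-1/2}$. ∎

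### A.3 Proof of Lemma 4.6

Since $dL^2+1\le2dL^2$ and $N^{1/(16d)}\ge\sqrt{8d}$, we have
$$L_d\ge\big\lfloor N^{1/(8d)}/\sqrt{2d}\big\rfloor\ge N^{1/(16d)}.$$
Write $L=L_d$. Round each row of the true kernel to a probability vector with entries in multiples of $1/(dL^2)$, changing each entry by at most $1/(dL^2)$. Each row moves by at most $1/L^2$ in total variation. For any initial state and strategy pair, the law of $L$ rounds therefore moves by at most $1/L$.

The rounded game is a candidate. Its claim $\gamma^*$ is at least the true $\underline v_L$ minus $2/L$. In the true game, each of its blocks has conditional expected payoff at least $L\gamma^*$. By the Azuma–Hoeffding inequality, it fails any given test with probability at most $N^{-2}$. With probability at least $1-1/N$ it is never discarded. On that event, every candidate used has claim at least $\gamma^*$.

Every size $s$ on the list satisfies $s\le\log_2N$ and $L_s\le N^{1/8}$. There are at most $(\log_2N)^3$ choices of the three unknown cardinalities, and at most $N^{1/4}$ kernels for each. So there are $M\le N^{1/4}(\log_2N)^3$ candidates.

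A candidate used for $q$ rounds passed every test before its latest block. Its payoff thus falls short of $q$ times its claim by at most $\sqrt{qN^{1/8}\ln N}+N^{1/8}$. By the Cauchy–Schwarz inequality, the total shortfall at any time in the epoch is at most
$$\sqrt{MN^{9/8}\ln N}+MN^{1/8}=O(N^{3/4}).\qquad∎$$

### A.4 Proof of Theorem 5.2

Fix $\varepsilon\in(0,1)$. Let $g_i$ be the uniform value of the zero-sum game in which player $i$ maximizes its own payoff stream. Choose a prime $L>n$ with $11\ln D/\ln L\le\varepsilon$. By Theorem 4.1(a), player $i$ has an $L$-round strategy guaranteeing $g_i-\varepsilon$ from every state. The other player has one holding $i$ to $g_i+\varepsilon$.

**Base profile.** In each block of $L$ rounds, each player independently plays uniformly at random with probability $\varepsilon$. Otherwise it uses its guaranteeing strategy.

Let $P_0$ be the state transition matrix when both players act uniformly. Its closed sets are dominions of both players, so it has exactly one recurrent class. The period of that class is at most $n$, and hence coprime to $L$. So $P_0^L$ also has exactly one recurrent class.

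Under the base profile, the states at block boundaries form a Markov chain with the same positive entries as $P_0^L$. By the strong law for finite Markov chains, the average payoff of player $i$ converges almost surely to a constant $u_i$, independent of the initial state. The other player's observations of that payoff have the same limit. Moreover $u_i\ge g_i-2\varepsilon$.

**Triggers.** Suppose that, at some time $t\ge T_1$, the other player's observed average of $i$'s payoff exceeds $u_i+\varepsilon$. From then on, that other player repeats the strategy holding $i$ to $g_i+\varepsilon$. Choose $T_1$ so large that, without deviations, a trigger fires with probability at most $\varepsilon$ from every initial state. Expected average payoffs are then within $\varepsilon+o(1)$ of $(u_1,u_2)$.

If player $i$ deviates, its payoff up to any time $t$ no later than its trigger, as observed by the other player, is at most $T_1+t(u_i+\varepsilon)$. After the trigger, each block has conditional expected average at most $g_i+\varepsilon\le u_i+3\varepsilon$. By Assumption 2.1, the deviator's expected total is at most $T(u_i+3\varepsilon)+T_1+L$.

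The profile is therefore a $5\varepsilon$-equilibrium for all large $T$. Rescaling $\varepsilon$ finishes the proof. ∎

### A.5 Proof of Theorem 5.3

Put $\varepsilon=\ln D/(100\ln T)\le1/100$. Divide $\{1,\dots,T\}$ into consecutive batches. A batch that begins after $s$ positions has length $\max(1,\lfloor\varepsilon s\rfloor)$, and the last batch is truncated. Once $s\ge2/\varepsilon$, successive values of $s$ grow by a factor of at least $1+\varepsilon/2$. So the number of batches satisfies
$$m\le\frac{2+4\ln T}{\varepsilon}+2\le\frac{6\ln T}{\varepsilon}.$$

A *script* is a sequence in $\{0,1\}^T$ that is constant on batches. Under $\mathbb P_-$ and $\mathbb P_+$, the batch values are independent with means $\frac12-\varepsilon$ and $\frac12+\varepsilon$ respectively. By the Cauchy–Schwarz inequality, the overlap of these laws is
$$c=\sum\min(\mathbb P_-,\mathbb P_+)\ge\tfrac12\Big(\sum\sqrt{\mathbb P_-\mathbb P_+}\Big)^2=\tfrac12(1-4\varepsilon^2)^m\ge\tfrac12T^{-48\varepsilon}\ge\frac1{2\sqrt D}.$$
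Write $\mathbb P_\pm=c\,\mathbb Q_0+(1-c)\,\mathbb Q_\pm$, where $c\,\mathbb Q_0=\min(\mathbb P_-,\mathbb P_+)$.

**The game.** The states are $x_0$, $x_-$, $x_+$, and all pairs of a script and a position. Each player either continues or restarts. Both see the actions and payoffs, and nothing else.

- If both continue at $x_0$, $x_-$ or $x_+$, a script is drawn from $\mathbb Q_0$, $\mathbb Q_-$ or $\mathbb Q_+$ respectively, and its first entry is paid. While both continue, its successive entries are paid. After it ends, the payoff is $\frac12$.
- If only the learner restarts, the payoff is $0$. The next state is $x_0$ with probability $c$, and $x_-$ otherwise.
- If only the opponent restarts, the payoff is $1$. The next state is $x_0$ with probability $c$, and $x_+$ otherwise.
- If both restart, the payoff is $\frac12$ and the next state is $x_0$.

Every dominion contains $x_0$, so the game is weakly communicating. Either player can restart and name $x_0$. This is a $D$-probe, since $3/c\le6\sqrt D\le D$. Exchanging the players and complementing the payoffs is a symmetry of the game. Hence $g=\frac12$ and $\overline v_T=1-\underline v_T$.

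**The bound.** Start from the distribution that follows a restart by the learner, and let the opponent always continue. Every script then has law $\mathbb P_-$. Given the learner's record, each batch it enters has a fresh value with mean $\mu=\frac12-\varepsilon$. Consequently the sum of
$$(\text{full batch length})\times(\text{batch value}-\mu)$$
over all batches entered in $T$ rounds has mean zero.

The actual sum $\sum_t(R_t-\mu)$ differs from this in two ways. It includes the restart rounds, which only lower it. It also omits the unplayed part of at most one batch per script. If that batch began after $s$ positions, at most $\varepsilon s$ terms are omitted, each at least $-\frac12$. These values of $s$ sum to at most $T$.

Thus $\mathbb E\sum_t(R_t-\mu)\le\varepsilon T/2$ for every strategy of the learner, and $\underline v_T\le\frac12-\varepsilon/2$.### A.6 Proof of Theorem 5.4

We use the binary expansion automaton of Rabin (1963). Put
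$$j=\lceil(2/k)\log_2T\rceil,\qquad \varepsilon=\frac{4^{-j}}{4k}\ge\frac{T^{-4/k}}{16k}.$$
The unknown parameter $\vartheta$ lies in $\{0,2^{-j},\dots,1-2^{-j}\}^k$, a set of at least $T^2$ points.

**The game.** A state is $(i,z,z')\in\{1,\dots,k\}\times\{0,1\}^2$. The learner's only signal is its payoff. The informed opponent either *passes* or *gives*. The learner has the following actions.

- *Write$(i',e)$*, for $i'\le k$ and $e\in\{0,1\}$, pays $\frac12$. If $i'=i$, each of $z$ and $z'$ is independently replaced by $e$ with probability $\frac12$.
- *Cash* pays $1$ if the opponent gives. Otherwise it pays a Bernoulli variable with mean
$$\tfrac12+\tfrac14\big(\varepsilon-(z-\vartheta_i)(z'-\vartheta_i)\big).$$
It then resets the state to $(i,0,0)$ with a fresh uniform $i$.

Play starts from the reset distribution. Cashing and then writing $(i,1)$ reaches any specified state $(i,z,z')$ with probability $1/(4k)$. The opponent can name the state after one round. So the game is weakly communicating and $D\le16k$.

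The writes since the last cash determine a vector $\xi\in[0,1]^k$. It starts at zero and is updated by $\xi_{i'}\leftarrow(\xi_{i'}+e)/2$. Given the learner's record, $i$ is uniform. Given $i$ as well, $z$ and $z'$ are independent with mean $\xi_i$. Against a pass, cashing therefore has mean
$$\tfrac12+\tfrac14\big(\varepsilon-\|\xi-\vartheta\|_2^2/k\big). \tag{7}$$
The learner can write $\xi=\vartheta$ in $jk$ rounds, and gifts only help. Hence
$$g\ge\frac12+\frac{\varepsilon}{4(jk+1)}.$$

**The opponent.** Call a cash a *hit* if $\|\xi-\vartheta\|_2<2^{-j-1}$. When a cash would not be a hit, (7) is at most $\frac12$. In that case the opponent ignores the hidden state and gives with the probability that raises the mean to exactly $\frac12$. Otherwise it passes.

Until the first hit, the learner's record has the same law as in an environment where every cash pays a fair coin. Each cash is a hit for at most one $\vartheta$. So for some $\vartheta$, the probability of any hit in $T$ rounds is at most $T/T^2$.

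For this parameter, the learner's expected total is at most $T/2+1$. Its expected regret is therefore at least
$$\frac{T\varepsilon}{4(jk+1)}-1=\Omega_k\big(T^{1-4/k}/\ln T\big).\qquad∎$$
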